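# *Indicator Widths*: Limits of Low-Dimensional Embeddings for Regularized Normalized Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Spectral Cut method of Tang, Marin, Ben Ayed and Boykov replaces the Normalized Cut (NC) term of an NC+MRF energy by degree-weighted K-means over $m$ eigenvectors. We ask how much any other $m$-dimensional embedding could gain. The *loss* of an embedding is the worst approximation ratio of an exact minimizer of the substituted energy, over all numbers of labels and all non-negative regularizers. We consider connected graphs with non-negative affinities and self-affinities at most half the degree.

For every such graph, the least loss lies between $\Omega(W_{O(mL)})$ and $O(1+W_m)$. Here $W_m$ is a Kolmogorov width of the segment indicators, and $L$ is logarithmic in the ratio of total to minimum degree. The lower bound needs only two labels, seeds and a Potts term. We then show that $O(m)$ dimensions allow loss $O(\log m/\rho_m)$, where $\rho_m$ is the $m$-way expansion. The guarantee for eigenvectors is $O(\log m/\rho_m^2)$. Conversely, $O(mL)$ eigenvectors always achieve the square of the least $m$-dimensional loss, up to a constant. Examples show that the gap can be quadratic at equal dimension, that the factor $\log m$ is necessary, and that the lower bound needs the factor $L$.

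## 1 Introduction and Motivation

Pairwise clustering describes data by affinities, while K-means describes it by coordinates. Passing from the first description to the second is attractive in segmentation, because K-means is easy to combine with Markov Random Field (MRF) potentials. Tang et al. [1] do this with a few weighted eigenvectors of the affinity matrix. Their embedding minimizes a Frobenius error. This leaves open whether it is also the best embedding for minimizing the joint energy.

We mostly follow their notation. Let $\Omega$ be a set of $n$ points with a symmetric affinity matrix $A$, degrees $d_p=\sum_q A_{pq}$, and $D=\operatorname{diag}(d)$. **Throughout, $A$ is entrywise non-negative, its graph is connected, and $A_{pp}\le d_p/2$.** A labeling $S$ partitions $\Omega$ into $K\ge2$ non-empty segments $S^k$. The joint energy is
$$E(S)=\mathrm{NC}(S)+R(S),\tag{1}$$
where the regularizer $R$ is any non-negative function of the labeling.

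### 1.1 Overview of Normalized Cut and expansion

For $X\subseteq\Omega$ let
$$\operatorname{vol}(X)=\sum_{p\in X}d_p,\qquad \operatorname{cut}(X)=\sum_{p\in X,\,q\notin X}A_{pq},\qquad h(X)=\frac{\operatorname{cut}(X)}{\operatorname{vol}(X)}.$$
Normalized Cut [2] is $\mathrm{NC}(S)=\sum_k h(S^k)$. It exceeds the form used in [1] by the constant $K$. For $2\le m\le n$, the *$m$-way expansion* $\rho_m$ is the minimum of $\max_i h(X_i)$ over disjoint non-empty sets $X_1,\dots,X_m$.

Functions on $\Omega$ carry the inner product $\langle x,y\rangle_d=\sum_p d_px_py_p$. The quadratic form
$$\mathcal E(x)=\sum_{\{p,q\}}A_{pq}(x_p-x_q)^2\le 2\|x\|_d^2\tag{2}$$
equals $\operatorname{cut}(X)$ at the indicator $\mathbf 1_X$. Its eigenvalues are $0=\nu_1<\nu_2\le\dots\le\nu_n\le 2$, with orthonormal eigenvectors $u_1,\dots,u_n$.

### 1.2 Overview of embeddings and K-means

An embedding is any map $\psi:\Omega\to\mathbb R^m$. Put $\psi(X)=\sum_{p\in X}d_p\psi_p$ and define the *gain* of a set by
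$$b(X)=\|\psi(X)\|^2/\operatorname{vol}(X),\qquad b(\emptyset)=0.$$
The degree-weighted K-means energy is
$$F_\psi(S)=\sum_k\sum_{p\in S^k}d_p\Big\|\psi_p-\frac{\psi(S^k)}{\operatorname{vol}(S^k)}\Big\|^2=\sum_p d_p\|\psi_p\|^2-\sum_k b(S^k).\tag{3}$$
In $n$ dimensions it can represent NC exactly, up to an additive constant [3]. Spectral Cut [1] minimizes $F_\psi+R$ for the truncated embedding
$$\psi_p=\big(\sqrt{\delta+1-\nu_i}\;u_i(p)\big)_{i\le m},\tag{4}$$
where $\delta$ is a diagonal shift. The embedding is computed from $A$ alone and then used with any regularizer. This suggests the following measure of quality.

**Definition 1 (loss).** The *loss* $\alpha(\psi)$ is the least $\alpha$ such that, for every $K$ and every $R\ge0$, every minimizer $\hat S$ of $F_\psi+R$ satisfies $E(\hat S)\le\alpha\min_S E(S)$. We write $\alpha_m$ for the infimum of $\alpha(\psi)$ over all $m$-dimensional embeddings.

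The loss isolates the error caused by the embedding. It does not account for local minima of the optimizer.

### 1.3 Our approach summary

#### 1.3.1 Motivation and Related work

Dimension reduction for K-means preserves all clustering costs within $1+\varepsilon$, using $\lceil K/\varepsilon\rceil$ principal components and an offset [4], or $O(\log(K/\varepsilon)/\varepsilon^2)$ random directions [5]. These errors are relative to the K-means energy. For NC that energy contains the constant $\delta(n-K)$, whereas NC itself is at most $K$ and can be arbitrarily small. So these results do not bound the loss.

Guarantees based on the number of small eigenvalues are standard in graph partitioning [6], [7]. In our setting they give loss $O(1/\nu_{m+1})$ for a rescaled version of (4). The higher-order Cheeger inequality $\rho_m=O(\sqrt{\nu_{2m}\log m})$ [8], see also [9], turns this into $O(\log m/\rho_m^2)$ with $2m$ dimensions. Decompositions into expanders [10], [11] offer non-spectral summaries of a graph, but they lose factors that grow with the graph or polynomially with the number of parts. We know of no earlier lower bound on the loss of arbitrary embeddings.

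Our proofs use several known ideas. Widths are classical in approximation theory [12]. The radii in Section 4.1 are those of Mettu and Plaxton [13], whose sum was related to facility location in [14]. Partitioning by random cuts comes from locality-sensitive hashing [15], and random partitions are used to find sparse sets in [8], [16]. Section 4.2 uses hyperplane rounding [17]. Logarithmic gaps between Boolean and real test vectors appear in [18]. Our first example is a product graph in the spirit of Guattery and Miller [19].

#### 1.3.2 Main contributions

Let
$$L=1+\ln\frac{\operatorname{vol}(\Omega)}{\min_p d_p},$$
which is $O(\log n)$ for nearest-neighbor graphs and all unweighted graphs. The width $W_m$ is defined in Section 2.

- We characterize the least loss on every graph, up to constants in the loss and a factor $O(L)$ in the dimension (Theorems 1 and 2):
$$\tfrac1{1280}\,W_{2\lceil384mL\rceil}\;\le\;\alpha_m\;\le\;4+12W_m .$$
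The lower bound holds already for $K=2$ with seeds and a Potts term. This regularizer depends on the embedding, and its edges need not be edges of $A$.
- We prove a higher-order Cheeger inequality for the width, with no square root and no dependence on $n$ (Theorem 3). It gives $\alpha_{288m}=O(\log m/\rho_m)$. A semidefinite program of polynomial size achieves the same with $\log n$ in place of $\log m$ (Appendix A).
- We limit any improvement over (4). After rescaling, $O(mL)$ eigenvectors have loss $O(\alpha_m^2)$ (Corollary 2).
- We construct graphs showing a quadratic gap at equal dimension, the need for $\log m$ in the upper bound, and the need for $L$ in the lower bound (Section 5).

Section 2 builds embeddings from subspaces. Section 3 proves the lower bound. Section 4 relates the width to expansion and to the spectrum, and Section 5 presents the examples. We make no attempt to optimize constants.

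## 2 Embeddings from Subspaces

This section shows that formula (4) extends from eigenspaces to any subspace that approximates segment indicators well.

### 2.1 Indicator width and Ritz embeddings

**Definition 2 (indicator width).** For a subspace $U\subseteq\mathbb R^\Omega$ containing the constants, $W(U)$ is the least $W$ such that
$$\operatorname{dist}_d^2(\mathbf 1_X,U)\le W\operatorname{cut}(X)\qquad\text{for all }X\subseteq\Omega.$$
The *indicator width* is $W_m=\min_{\dim U\le m}W(U)$.

The span of $u_1,\dots,u_m$ has $W(U)\le1/\nu_{m+1}$. If all real vectors were tested against $\mathcal E$, this subspace would be optimal. Testing only indicators leaves room for better ones.

**Lemma 1 (sandwich).** Suppose that for some constants $\tau,\tau'$ the function
$$Q(X)=\tau\operatorname{vol}(X)-\tau'\operatorname{vol}(X)^2-\|\psi(X)\|^2$$
satisfies $\operatorname{cut}(X)\le Q(X)\le a\operatorname{cut}(X)$ for all $X$. Then $\alpha(\psi)\le a$.

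*Proof.* By (3), for fixed $K$ the function $N(S)=\sum_kQ(S^k)/\operatorname{vol}(S^k)$ equals $F_\psi(S)$ plus a constant. Also $\mathrm{NC}\le N\le a\,\mathrm{NC}$. So for every $S$,
$$E(\hat S)\le N(\hat S)+R(\hat S)\le N(S)+R(S)\le aE(S).\qquad\blacksquare$$

**Theorem 1 (Ritz embedding).** Let $v_1,\dots,v_m$ be an orthonormal basis of $U$ that diagonalizes the restriction of $\mathcal E$ to $U$. Then
$$\psi_p=\big(\sqrt{4-2\mathcal E(v_i)}\;v_i(p)\big)_{i\le m}\tag{5}$$
has loss at most $4+12W(U)$. In particular, $\alpha_m\le4+12W_m$.

*Proof.* Write $\mathbf 1_X=y+z$ with $y\in U$ and $z\perp U$. Then $\|\psi(X)\|^2=4\|y\|_d^2-2\mathcal E(y)$, so
$$Q(X):=4\operatorname{vol}(X)-\|\psi(X)\|^2=2\mathcal E(y)+4\|z\|_d^2 .$$
By (2), $\operatorname{cut}(X)\le2\mathcal E(y)+2\mathcal E(z)\le Q(X)$. Similarly $\mathcal E(y)\le2\operatorname{cut}(X)+4\|z\|_d^2$, which gives
$$Q(X)\le4\operatorname{cut}(X)+12\|z\|_d^2\le(4+12W(U))\operatorname{cut}(X).$$
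Lemma 1 completes the proof. $\blacksquare$

For the span of the first $m$ eigenvectors, (5) is $\sqrt2$ times the embedding (4) with $\delta=1$.

### 2.2 Dual formulation

Give the non-empty proper subsets $Y$ weights $\mu_Y\ge0$ with $\sum_Y\mu_Y\operatorname{cut}(Y)=1$. Define vectors and distances
$$f_p=\big(\sqrt{\mu_Y}\,\mathbf 1_Y(p)\big)_Y,\qquad \sigma(p,q)=\|f_p-f_q\|^2=\sum_{Y\text{ separates }p,q}\mu_Y .$$
The distance $\sigma$ obeys the triangle inequality, and
$$\sum_{\{p,q\}}A_{pq}\,\sigma(p,q)=1.\tag{6}$$
Let $\xi_1\ge\xi_2\ge\dots$ be the eigenvalues of $\sum_pd_pf_pf_p'$. Approximating the matrix with rows $\sqrt{d_p}f_p$ by a matrix of rank $k$, column by column or row by row, gives
$$\sum_{i>k}\xi_i=\min_{\dim U\le k}\sum_Y\mu_Y\operatorname{dist}_d^2(\mathbf 1_Y,U)=\min_{\dim V\le k}\sum_pd_p\operatorname{dist}^2(f_p,V).\tag{7}$$
Let $\omega_k$ be the maximum of (7) over all such $\mu$.

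**Lemma 2 (duality).** For $k\ge1$ we have $W_{2k}\le2\omega_k$.

*Proof.* The first minimum in (7) equals the minimum of $\sum_Y\mu_Y\langle\mathbf 1_Y,(I-P)\mathbf 1_Y\rangle_d$ over self-adjoint $P$ with $0\preceq P\preceq I$ and $\operatorname{tr}P\le k$. By the minimax theorem, one such $P$ satisfies
$$\langle\mathbf 1_Y,(I-P)\mathbf 1_Y\rangle_d\le\omega_k\operatorname{cut}(Y)$$
for all non-empty proper $Y$. Fewer than $2k$ eigenvalues of $P$ exceed $1/2$. Let $U$ be spanned by their eigenvectors and the constants. Then $\operatorname{dist}_d^2(x,U)\le2\langle x,(I-P)x\rangle_d$ for all $x$. $\blacksquare$

## 3 Lower Bound for Arbitrary Embeddings

We first describe a random partition that is used both here and in Section 4. We then show that a sparse set of small gain forces a large loss, and find such a set among the cells of the partition.

### 3.1 Random partitions with local scales

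Fix $\mu$ and $\sigma$ as in Section 2.2, a number $\theta>0$, and radii $r_p\ge0$ with $|r_p-r_q|\le c\,\sigma(p,q)$.

Draw $s$ uniformly from $[0,1)$. If $r_p>0$, let the *scale* $t_p$ be the unique number of the form $2^{s+j}$, $j\in\mathbb Z$, in $(r_p/2,r_p]$. Points with $r_p=0$ get $t_p=0$ and belong to no cell.

Independently, give each set $Y$ an exponential clock of rate $\mu_Y$. Two points of positive scale share a *cell* if they have the same scale $t$ and no set whose clock rings by time $\theta/t$ separates them. Thus
$$\Pr(p,q\text{ share a cell}\mid s)=[t_p=t_q]\,e^{-\theta\sigma(p,q)/t_p}.\tag{8}$$
A cell $X$ of scale $t$ has *weight* $w(X)=t\operatorname{vol}(X)$. The total weight is $w_\Omega=\sum_pd_pt_p$.

**Lemma 3 (cell boundaries).** Summing over the cells,
$$\mathbb E\sum_Xw(X)h(X)\le4c+2\theta.$$

*Proof.* The sum equals $\sum_{\{p,q\}}A_{pq}(t_p+t_q)[p,q\text{ share no cell}]$. Let $r_p\ge r_q$ and $r_p>0$. The scales differ with probability
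$$\min\{1,\log_2(r_p/r_q)\}\le2(r_p-r_q)/r_p .$$
Since $t_p+t_q\le2r_p$, this event contributes at most $4c\,\sigma(p,q)$. If both scales equal $t$, then (8) bounds the contribution by $2t\cdot\theta\sigma(p,q)/t$. Now apply (6). $\blacksquare$

### 3.2 Sparse sets of small gain

Translation does not change $F_\psi$, so we may assume that $\psi$ is *centered*, meaning $\psi(\Omega)=0$. Let $\beta=\max_Xb(X)$.

**Lemma 4 (inversion).** Let $\psi$ be centered. Suppose that a non-empty set $X$ has $\operatorname{vol}(X)\le\operatorname{vol}(\Omega)/2$ and $b(X)\le\beta/8$. Then
$$\alpha(\psi)\ge\frac1{8h(X)}.$$
This is witnessed by $K=2$ and a regularizer made of seeds and a Potts term.

*Proof.* For the labeling $(Y,\Omega\setminus Y)$ put $\kappa(Y)=\operatorname{vol}(\Omega)/\operatorname{vol}(\Omega\setminus Y)\ge1$. Its energies are
$$\mathrm{NC}=\kappa(Y)h(Y),\qquad F_\psi=\text{const}-\kappa(Y)b(Y).$$

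Take a maximum cut of the graph. Each point sends at least half of its off-diagonal affinity, hence at least $d_p/4$, across this cut. So every non-empty subset of either side has $h\ge1/4$.

Split a non-empty set of gain $\beta$ into four parts, according to the side of the maximum cut and to membership in $X$. By Cauchy–Schwarz, $b$ is subadditive on disjoint sets. Hence some non-empty part $Z$ has $b(Z)\ge\beta/4\ge\kappa(X)b(X)$. Thus $F_\psi$ rates $Z$ at least as well as $X$. However, NC is at least $1/4$ at $Z$ and at most $2h(X)$ at $X$.

Either $Z\subseteq X$ or $X\subseteq\Omega\setminus Z$. Call this nested pair $X_1\subseteq X_2$. Seed $X_1$ with label 1, seed $\Omega\setminus X_2$ with label 2, and join the points of $X_2\setminus X_1$ by Potts edges. The resulting $R$ vanishes exactly when $S^1\in\{X_1,X_2\}$. For large enough penalties, the labeling that separates $Z$ minimizes $F_\psi+R$. $\blacksquare$

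### 3.3 Width as a lower bound

We need two facts about positive semi-definite (p.s.d.) matrices $G$ and $Z$. Let $z=\max_pZ_{pp}$. Schur's inequality states that the entrywise product is p.s.d. and
$$\|G\circ Z\|\le z\,\|G\|.\tag{9}$$
The $\pi/2$ theorem, also called the little Grothendieck inequality [20], states that
$$\sum_{p,q}G_{pq}Z_{pq}\le\frac\pi2\,z\max_{x_p=\pm1}x'Gx.\tag{10}$$

**Theorem 2 (lower bound).** Let $k=\lceil384mL\rceil$. Every $m$-dimensional embedding has loss at least $W_{2k}/1280$, already for $K=2$ with seeds and a Potts term.

*Proof.* Fix $\mu$ attaining $\omega=\omega_k$. By Lemma 2 we may assume $\omega>0$, and it suffices to prove $\alpha(\psi)\ge\omega/640$.

Center $\psi$. The hypotheses of Lemma 4 are invariant under scaling, so in searching for $X$ we may assume $\beta\in\{0,1\}$. Append the constant coordinate $\operatorname{vol}(\Omega)^{-1/2}$ to obtain $\psi^+$. Its gain is
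$$b^+(X)=b(X)+\operatorname{vol}(X)/\operatorname{vol}(\Omega)\le2.$$
By Lemma 4 it is enough to find a non-empty $X$ with
$$b^+(X)\le1/8,\qquad h(X)\le80/\omega.\tag{11}$$

**Size of the embedding.** Fix a coordinate of $\psi$. List its positive values as $y_1\ge y_2\ge\dots$, and let $V_i=d_1+\dots+d_i$ be the corresponding volumes. Since $b\le1$, we have $y_iV_i\le\sqrt{V_i}$. Therefore $\sum_id_iy_i^2\le\sum_id_i/V_i\le L$. The same holds for the negative values, so
$$\sum_pd_p\|\psi_p^+\|^2\le2mL+1\le3mL.\tag{12}$$

**Choice of radii.** Since $\omega>0$, we have $\xi_k>0$. Express $f_p$ in an eigenbasis of $\sum_pd_pf_pf_p'$. Put $c_i=\sqrt{\xi_k/\xi_i}$ for $i\le k$ and $c_i=1$ otherwise. Multiply coordinate $i$ of $f_p$ by $c_i$ to get $g_p$, and by $\sqrt{1-c_i^2}$ to get $e_p$. Then
$$\sigma(p,q)=\|g_p-g_q\|^2+\|e_p-e_q\|^2,\qquad T:=\sum_pd_p\|g_p\|^2=k\xi_k+\omega .$$
The matrix $G_{pq}=\sqrt{d_pd_q}\,\langle g_p,g_q\rangle$ has norm $\xi_k\le T/k$.

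Define
$$r_p=\max_q\big(\|g_q\|^2-2\sigma(p,q)\big).$$
These radii satisfy $|r_p-r_q|\le2\sigma(p,q)$. Also $\|g_p\|^2\le r_p\le2\|g_p\|^2$, because $\|g_q\|^2\le2\|g_p\|^2+2\sigma(p,q)$. Use the partition of Section 3.1 with $c=2$ and $\theta=6$. It satisfies
$$t_p\le2\|g_p\|^2,\qquad w_\Omega\ge T/2\ge\omega/2,\qquad \mathbb E\sum_Xw(X)h(X)\le20.\tag{13}$$

**Gain of the cells.** Condition on $s$. By (8),
$$\mathbb E\Big[\sum_Xw(X)b^+(X)\,\Big|\,s\Big]=\sum_{p,q}d_pd_q\langle\psi_p^+,\psi_q^+\rangle\,\Gamma_{pq}.\tag{14}$$
Here $\Gamma$ is block diagonal, with entries $te^{-\theta\sigma(p,q)/t}$ on each block $\Omega_t=\{p:t_p=t\}$, $t>0$. On such a block, $\Gamma_{pq}=\Gamma^0_{pq}\,e^{2\theta\langle g_p,g_q\rangle/t}$, where
$$\Gamma^0_{pq}=t\,e^{-\theta\|e_p-e_q\|^2/t}\,e^{-\theta\|g_p\|^2/t}\,e^{-\theta\|g_q\|^2/t}.$$
Expanding the exponential gives
$$\Gamma_{pq}=\Gamma^0_{pq}+\langle g_p,g_q\rangle Z_{pq},\qquad Z_{pq}=\Gamma^0_{pq}\sum_{j\ge1}\frac{(2\theta/t)^j}{j!}\langle g_p,g_q\rangle^{j-1}.$$
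Set $\Gamma^0$ and $Z$ to zero outside the blocks. Gaussian kernels and entrywise products of p.s.d. matrices are p.s.d., so both matrices are p.s.d. By (13) and $\Gamma_{pp}=t$, their diagonals on $\Omega_t$ obey
$$\Gamma^0_{pp}\le te^{-\theta},\qquad Z_{pp}\le t/\|g_p\|^2\le2.$$

For any signs $x_p$, split $\Omega_t$ by sign and use $b^+\le2$. This gives $\|\sum_{p\in\Omega_t}x_pd_p\psi_p^+\|^2\le4\operatorname{vol}(\Omega_t)$. By (10), the contribution of $\Gamma^0$ to (14) is at most
$$\sum_t2\pi e^{-6}\,t\operatorname{vol}(\Omega_t)\le w_\Omega/32 .$$
By (9), (12) and (13), the remaining contribution is at most
$$\|G\circ Z\|\sum_pd_p\|\psi_p^+\|^2\le\frac{2T}k\cdot3mL\le\frac{12mL}k\,w_\Omega\le w_\Omega/32 .$$

**Averaging.** These two bounds and (13) yield
$$\mathbb E\sum_Xw(X)\Big(8b^+(X)+\frac\omega{80}h(X)\Big)\le\frac12\,\mathbb Ew_\Omega+\frac\omega4\le\mathbb Ew_\Omega .$$
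So some cell in some outcome has $8b^+(X)+\omega h(X)/80\le1$. This implies (11). $\blacksquare$

## 4 Width, Expansion and Spectrum

Theorems 1 and 2 reduce the study of embeddings to the study of $W_m$. This section compares the width with two familiar graph parameters.

### 4.1 Relation to multi-way expansion

**Theorem 3 (linear Cheeger inequality).** We have
$$W_m\ge\frac1{2\rho_{2m}}\quad(2m\le n),\qquad\quad W_{288m}\le\frac{192\,(1+\ln(144m))}{\rho_m}\quad(2\le m\le n).$$

*Proof.* Take $2m$ disjoint sets attaining $\rho_{2m}$. Their normalized indicators are orthonormal. So for any $U$ of dimension at most $m$, one of the sets has $\operatorname{dist}_d^2(\mathbf 1_X,U)\ge\operatorname{vol}(X)/2$. This proves the first inequality.

For the second, put $k=144m$ and fix any $\mu$. We will find a set $C$ of at most $k$ points with
$$\sum_pd_p\,\sigma(p,C)\le96(1+\ln k)/\rho_m.\tag{15}$$
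Taking $V=\operatorname{span}\{f_q:q\in C\}$ in (7) then bounds $\omega_k$ by the same quantity, and Lemma 2 gives the claim.

Group the points into classes at mutual distance zero. If there are at most $k$ classes, then (15) is trivial. Assume there are more.

**Choice of radii.** For $\lambda>0$, define $r_p>0$ by
$$\sum_qd_q\,\big(r_p-\sigma(p,q)\big)_+=\lambda.\tag{16}$$
The triangle inequality gives $|r_p-r_q|\le\sigma(p,q)$. Let $T=\sum_pd_pr_p$. The ratio $T/\lambda$ is continuous in $\lambda$. It equals the number of classes for small $\lambda$ and tends to 1 as $\lambda\to\infty$. So we can choose $\lambda$ with $T=k\lambda$.

**Choice of centers.** Scan the points in order of increasing radius. Add $p$ to $C$ if no earlier center lies within distance $2r_p$. Then
$$\sum_pd_p\,\sigma(p,C)\le2T.$$
The balls of radius $r_p$ around the centers $p$ are disjoint. Since $r_q\ge r_p-\sigma(p,q)$, equation (16) shows that each ball contributes at least $\lambda$ to $T$. Hence $|C|\le k$.

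**Bound on $T$.** Use the partition of Section 3.1 with $c=1$ and $\theta=2\ln k$. Its total weight is at least $T/2$, and
$$\sum_Xw(X)^2=\sum_{p,q}d_pd_q\,t_pt_q\,[p,q\text{ share a cell}].$$
By (16), the points within distance $r_p/2$ of $p$ have volume at most $2\lambda/r_p$. Points in the cell of $p$ have scale at most $r_p$. So pairs with $\sigma(p,q)\le r_p/2$ contribute at most $2\lambda T=2T^2/k$. By (8), every other pair shares a cell with probability at most $1/k$. Therefore
$$\mathbb E\sum_Xw(X)^2\le3T^2/k.$$

By Lemma 3 and Markov's inequality, some outcome has both
$$\sum_Xw(X)^2\le9T^2/k\qquad\text{and}\qquad\sum_Xw(X)h(X)\le12(1+\ln k).$$
Fewer than $m$ cells have $h(X)<\rho_m$. By Cauchy–Schwarz, their total weight is at most $\sqrt{9mT^2/k}=T/4$. The other cells therefore weigh at least $T/4$, so $\rho_mT/4\le12(1+\ln k)$. This proves (15). $\blacksquare$

Together with Theorem 1 and $\rho_m\le1$, this gives our improved embedding.

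**Corollary 1 (loss from expansion).** For $2\le m\le n$, a single embedding of dimension at most $288m$ has loss $O(\log m/\rho_m)$, for all $K$ and all $R\ge0$.

The convex program behind Lemma 2 has exponentially many constraints. Appendix A gives a version of polynomial size, with $\log n$ in place of $\log m$.

### 4.2 Relation to the spectrum

**Theorem 4 (spectral estimate).** For $2m\le n$,
$$\frac1{9\sqrt{\nu_{2m}}}\le W_m\le\frac1{\nu_{m+1}}.$$

*Proof.* The upper bound was noted after Definition 2. For the lower bound, put $g_p=(u_1(p),\dots,u_{2m}(p))$, $a_p=\|g_p\|>0$ and $\hat g_p=g_p/a_p$. For $t>0$ and a standard Gaussian vector $\zeta$, define
$$x_p=[a_p^2>t]\,\operatorname{sign}\langle\zeta,g_p\rangle .$$
Let $\mathbb I$ denote expectation over $\zeta$ followed by integration over $t\in(0,\infty)$. Then $\mathbb I\|x\|_d^2=2m$, and
$$\mathbb I\,x_px_q=\min(a_p^2,a_q^2)\cdot\frac2\pi\arcsin\langle\hat g_p,\hat g_q\rangle=\langle g_p,g_q\rangle Z_{pq}.$$
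Here $Z$ is the entrywise product of two matrices. The first is $\min(a_p^2,a_q^2)/(a_pa_q)$. The second is $\frac2\pi\frac{\arcsin y}y$ evaluated at $y=\langle\hat g_p,\hat g_q\rangle$. The first is a Gram matrix, and the second is given by a power series with non-negative coefficients. So $Z$ is p.s.d., and its diagonal is 1.

The matrix $[\sqrt{d_pd_q}\langle g_p,g_q\rangle]$ is a projection. By (9), $\mathbb I\langle x,v\rangle_d^2\le\|v\|_d^2$ for every $v$. If $U$ attains $W_m$, it follows that
$$\mathbb I\operatorname{dist}_d^2(x,U)\ge2m-m=m.$$

On the other hand, $x$ is the difference of the indicators of two disjoint sets. Hence
$$\operatorname{dist}_d^2(x,U)\le2W_m\sum_{\{p,q\}}A_{pq}|x_p-x_q| .$$
The signs at $p$ and $q$ differ with probability at most $\|\hat g_p-\hat g_q\|/2$. Also $\min(a_p,a_q)\|\hat g_p-\hat g_q\|\le\|g_p-g_q\|$. Thus
$$\mathbb I|x_p-x_q|\le|a_p^2-a_q^2|+\min(a_p^2,a_q^2)\|\hat g_p-\hat g_q\|\le\tfrac32(a_p+a_q)\|g_p-g_q\|.$$
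Finally,
$$\sum_{\{p,q\}}A_{pq}(a_p+a_q)^2\le4m,\qquad\sum_{\{p,q\}}A_{pq}\|g_p-g_q\|^2\le2m\,\nu_{2m}.$$
Cauchy–Schwarz now gives $m\le6\sqrt2\,m\,W_m\sqrt{\nu_{2m}}$. $\blacksquare$

**Corollary 2 (at most a quadratic gain).** Let $M=\min\{n,\,4\lceil384mL\rceil\}$. The embedding (4) with $M$ eigenvectors and $\delta=1$, multiplied by $\sqrt2$, has loss $O(\alpha_m^2)$.

*Proof.* If $M=n$, Theorem 1 gives loss at most 4. Otherwise it gives loss at most $4+12/\nu_M$, while Theorems 2 and 4 give $\alpha_m=\Omega(1/\sqrt{\nu_M})$. $\blacksquare$

**Corollary 3 (local affinities).** Consider a square image with $n$ pixels, whose affinities vanish beyond distance $r\ge1$ and whose degrees agree up to a constant factor. Every $m$-dimensional embedding has loss
$$\Omega\Big(\frac1r\sqrt{\frac n{m\log n}}\Big).$$

*Proof.* Let $M=4\lceil384mL\rceil=O(m\log n)$. If $M>n$, the claim follows from $\alpha_m\ge1$. Otherwise the image contains $M$ disjoint squares of side $\Omega(\sqrt{n/M})$. Only pixels within distance $r$ of a square's border have neighbors outside it, so $\rho_M=O(r\sqrt{M/n})$. Apply Theorems 2 and 3. $\blacksquare$

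## 5 Examples

This section tests the three gaps in our bounds: the square in Corollary 2, the factor $\log m$ in Corollary 1, and the factor $L$ in Theorem 2.

### 5.1 Eigenvectors can be quadratically worse

Consider two frames, each a periodic $N\times N$ pixel grid with unit affinities between 4-neighbors. Thus $n=2N^2$. Fix $M\le n/80$ and join corresponding pixels of the two frames with affinity $\varepsilon=80M/n$. All degrees equal $d=4+\varepsilon\le5$.

**Proposition 1 (two frames).** Every embedding in which $\psi_p$ is a function of $u_1(p),\dots,u_M(p)$ has loss at least $n/(160M)$. In contrast, if $m=2s^2$ for a divisor $s$ of $N$, then
$$\alpha_m\le4+15\sqrt{n/m}.$$

*Proof.* Eigenvectors that agree on the two frames have eigenvalues
$$\frac{4-2\cos(2\pi i/N)-2\cos(2\pi j/N)}d\le\frac{4\pi^2(i^2+j^2)}{dN^2}.$$
The pairs $0\le i,j<\sqrt M$ give at least $M$ eigenvalues strictly below $2\varepsilon/d$. Eigenvectors that change sign between the frames have eigenvalues at least $2\varepsilon/d$. So $\psi$ takes the same values on both frames. After centering, one frame $X$ has $b(X)=0$ and $h(X)\le\varepsilon/4$. Lemma 4 gives the first claim.

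For the second, tile the frames by $m$ squares of side $\ell=\sqrt{n/m}$, and let $U$ be spanned by their indicators. Fix a set $X$ and a square $B$, and let $c_B$ count the edges inside $B$ that $X$ cuts. Route each ordered pair of pixels of $B$ first horizontally and then vertically. Each directed edge lies on at most $\ell^3/4$ routes, so $|B\cap X|\,|B\setminus X|\le c_B\ell^3/4$. Therefore
$$\operatorname{dist}_d^2(\mathbf 1_X,U)=\sum_B\frac{d\,|B\cap X|\,|B\setminus X|}{\ell^2}\le\frac{5\ell}4\operatorname{cut}(X).$$
Apply Theorem 1. $\blacksquare$

For $M=m$ the loss drops from $\Omega(n/m)$ to $O(\sqrt{n/m})$. The first bound covers every diagonal shift and rescaling of (4), as well as row-normalized eigenvector embeddings.

### 5.2 The factor $\log m$ is necessary

**Proposition 2 (hypercube).** Let $A$ be the adjacency matrix of the cube $\{-1,1\}^r$, with $r\ge51m$. Then
$$\alpha_m\ge\frac r8\ge\frac{\log_2M}{8\rho_M}\qquad\text{for all }2\le M\le2^r .$$

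*Proof.* Center $\psi$, put $V=\operatorname{vol}(\Omega)$, and let $x$ be uniform on the cube. Each coordinate $y$ of $\psi$ satisfies $|\mathbb E\,y\mathbf 1_X|\le\sqrt{\beta\Pr(X)/V}$ for all $X$.

Let $a_i=\mathbb E\,yx_i$. If $a\ne0$, the variable $z=\langle a,x\rangle/\|a\|$ has $\Pr(\pm z>t)\le e^{-t^2/2}$ by Hoeffding's inequality. Hence
$$\|a\|=\mathbb E\,yz=\int_0^\infty\mathbb E\,y\big([z>t]-[z<-t]\big)\,dt\le2\sqrt{\beta/V}\int_0^\infty e^{-t^2/4}dt=2\sqrt{\pi\beta/V}.$$

The coordinate $y$ contributes $Va_i^2/2$ to the gain of the half-cube $H_i=\{x:x_i=1\}$. Summing over coordinates gives $\sum_ib(H_i)\le2\pi m\beta$. So some $H_i$ has $b(H_i)\le\beta/8$. Since $h(H_i)=1/r$, Lemma 4 gives $\alpha(\psi)\ge r/8$.

The edge-isoperimetric inequality [21] states that $\operatorname{cut}(X)\ge|X|\log_2(2^r/|X|)$. Applied to the smallest of $M$ disjoint sets, it gives $\rho_M\ge(\log_2M)/r$. $\blacksquare$

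Here $m$ and $M$ are unrelated. So the logarithm in Corollary 1 remains necessary even if $288m$ is replaced by any function of $m$.

### 5.3 The factor $L$ is necessary

A single coordinate can represent many clusters, provided that their volumes are very different.

**Proposition 3 (many scales).** For every $0<\varepsilon\le1/10$ and every even $J\ge2$, there is a graph with
$$L=\Theta(J\log(1/\varepsilon)),\qquad\alpha_1\le4,\qquad W_{J/2}\ge1/(2\varepsilon).$$

*Proof.* See Appendix B. $\blacksquare$

Fixing a small $\varepsilon$ and letting $J$ grow shows that $L$ in Theorem 2 cannot be replaced by $o(L)$, whatever the constants.

## APPENDIX A (Semidefinite construction)

**Proposition 4.** For $2\le m\le n$, a subspace $U$ with $\dim U\le288m$ and $W(U)=O(\log n/\rho_m)$ can be read off the solution of a semidefinite program of size polynomial in $n$.

*Proof.* Fix a point $o$ and put $k=144m$. Let $\mathcal G$ consist of the p.s.d. matrices $G$ with $G_{oo}=0$ for which $\sigma(p,q)=G_{pp}+G_{qq}-2G_{pq}$ satisfies (6) and the triangle inequalities. This set is convex, and it is compact because the graph is connected. With $P$ ranging as in Lemma 2, consider
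$$\min_P\max_{G\in\mathcal G}\operatorname{tr}\big(D(I-P)G\big).\tag{17}$$
A regular simplex is strictly feasible for the inner problem. Dualizing that problem turns (17) into a semidefinite program of polynomial size.

By the minimax theorem, the value of (17) is the maximum of the last expression in (7), taken over vectors $f_p$ with Gram matrix in $\mathcal G$. To bound it, we repeat the proof of (15) with a different partition.

Bartal [22] shows that every $n$-point metric has a random partition into parts of diameter at most $\Delta$ that separates $p$ and $q$ with probability $O(\log n)\,\sigma(p,q)/\Delta$. Apply this with $\Delta=t/2$ to the points of each scale $t$. The bound in Lemma 3 becomes $O(\log n)$, and pairs with $\sigma(p,q)>r_p/2$ never share a cell. The rest of the proof is unchanged. So (17) has value $O(\log n/\rho_m)$.

The set $\mathcal G$ contains $\mathbf 1_Y\mathbf 1_Y'/\operatorname{cut}(Y)$ for every non-empty $Y$ that avoids $o$. Round $P$ to a subspace as in Lemma 2. This subspace contains the constants, so the bound extends to the complements of these sets. $\blacksquare$

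## APPENDIX B (proof of Proposition 3)

Put $\eta=\varepsilon/10$ and $v_j=(2/\eta)^{2j}$ for $1\le j\le J+1$. Then
$$\sum_{i<j}\sqrt{v_i}\le\eta\sqrt{v_j},\qquad\sum_{i<j}v_i\le\eta^2v_j .$$

The graph consists of pairs $B_j=\{p_j,q_j\}$, and we call $B_{J+1}$ the hub. For $j\le J$, give the edge $p_jq_j$ weight $(1-\varepsilon)v_j/2$, and give the edges $p_jp_{J+1}$ and $q_jq_{J+1}$ weight $\varepsilon v_j/2$. Choose the weight of the hub edge so that both hub points have degree $v_{J+1}/2$.

Every point of $B_j$ now has degree $v_j/2$, so $L=\Theta(J\log(1/\varepsilon))$. Also $h(B_j)=\varepsilon$ for $j\le J$. Theorem 3 gives $W_{J/2}\ge1/(2\varepsilon)$.

Define the scalar embedding $\psi=\sqrt{(1-\varepsilon)/v_j}$ on $B_j$ for $j\le J$. On the hub, use the constant that centers $\psi$. Let
$$Q(X)=\frac{\operatorname{vol}(X)\operatorname{vol}(\Omega\setminus X)}{\operatorname{vol}(\Omega)}-\psi(X)^2 .$$
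Both $Q$ and $\operatorname{cut}$ vanish on the empty set and are invariant under complementation. So we may assume that $X$ is non-empty and does not contain the whole hub. Let $j$ be the largest index for which $X$ meets $B_j$. If $j\le J$, then $\operatorname{vol}(X)\le\eta^2\operatorname{vol}(\Omega)$.

**The set $X$ contains $B_j$.** Then $j\le J$. The first term of $Q(X)/v_j$ lies in $[1-\eta^2,\,1+\eta^2]$, and $\psi(X)^2/v_j$ lies between $1-\varepsilon$ and $(1-\varepsilon)(1+\eta)^2$. Hence
$$0.7\varepsilon\le Q(X)/v_j\le1.1\varepsilon,\qquad\varepsilon\le\operatorname{cut}(X)/v_j\le\varepsilon+\eta^2\le1.1\varepsilon .$$

**The set $X$ splits $B_j$.** Both $Q(X)$ and $\operatorname{cut}(X)$ are at most $\operatorname{vol}(X)\le0.51v_j$. The edge inside $B_j$ gives $\operatorname{cut}(X)\ge0.45v_j$. If $j\le J$, then
$$Q(X)/v_j\ge(1-\eta^2)/2-(1/2+\eta)^2\ge0.2 .$$
If $j=J+1$, then both sides have volume at least $v_j/2$ and $|\psi(X)|\le\eta\sqrt{v_j}$. So $Q(X)/v_j\ge1/4-\eta^2\ge0.2$.

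In all cases $\operatorname{cut}(X)\le3Q(X)\le4\operatorname{cut}(X)$. Lemma 1 gives $\alpha(\sqrt3\,\psi)\le4$. $\blacksquare$

## References

[1] M. Tang, D. Marin, I. Ben Ayed, and Y. Boykov, "Kernel Cuts: MRF meets kernel & spectral clustering," arXiv:1506.07439.

[2] J. Shi and J. Malik, "Normalized cuts and image segmentation," *IEEE TPAMI*, 2000.

[3] I. Dhillon, Y. Guan, and B. Kulis, "Kernel k-means, spectral clustering and normalized cuts," *KDD*, 2004.

[4] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu, "Dimensionality reduction for k-means clustering and low rank approximation," *STOC*, 2015.

[5] K. Makarychev, Y. Makarychev, and I. Razenshteyn, "Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering," *STOC*, 2019.

[6] V. Guruswami and A. K. Sinop, "Lasserre hierarchy, higher eigenvalues, and approximation schemes for graph partitioning and quadratic integer programming with PSD objectives," *FOCS*, 2011.

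[7] S. Oveis Gharan and L. Trevisan, "A new regularity lemma and faster approximation algorithms for low threshold rank graphs," arXiv:1212.1831.

[8] J. R. Lee, S. Oveis Gharan, and L. Trevisan, "Multiway spectral partitioning and higher-order Cheeger inequalities," *J. ACM*, 2014.

[9] A. Louis, P. Raghavendra, P. Tetali, and S. Vempala, "Many sparse cuts via higher eigenvalues," *STOC*, 2012.

[10] R. Kannan, S. Vempala, and A. Vetta, "On clusterings: good, bad and spectral," *J. ACM*, 2004.

[11] S. Oveis Gharan and L. Trevisan, "Partitioning into expanders," *SODA*, 2014.

[12] A. Pinkus, *n-Widths in Approximation Theory*, Springer, 1985.

[13] R. Mettu and C. G. Plaxton, "The online median problem," *SIAM J. Comput.*, 2003.

[14] M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler, "Facility location in sublinear time," *ICALP*, 2005.

[15] P. Indyk and R. Motwani, "Approximate nearest neighbors: towards removing the curse of dimensionality," *STOC*, 1998.

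[16] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz, "Min-max graph partitioning and small set expansion," *FOCS*, 2011.

[17] M. Goemans and D. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, 1995.

[18] B. Bollobás and V. Nikiforov, "Hermitian matrices and graphs: singular values and discrepancy," *Discrete Math.*, 2004.

[19] S. Guattery and G. L. Miller, "On the quality of spectral separators," *SIAM J. Matrix Anal. Appl.*, 1998.

[20] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, 1998.

[21] S. Hart, "A note on the edges of the n-cube," *Discrete Math.*, 1976.

[22] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," *FOCS*, 1996.
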